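# Neurons, Not Parameters: The Exact Replay Memory of Layer-wise Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many replay methods ask an updated network to reproduce, on a small buffer, the outputs and some hidden features of its predecessor. We determine how many exemplars make this buffer loss control forgetting on the population. The answer is an explicit integer $M^\star$. It holds for fully connected networks of any depth and widths, for any set of stabilized layers, for tanh, logistic, SiLU, GELU and softplus activations, and for almost all weights and inputs. With fewer than $M^\star$ exemplars, a manifold of networks has zero buffer loss while changing almost every old output. With $M^\star+1$, every network of zero loss computes the old function. Stabilizing one well-chosen layer reduces the memory from the number of parameters per output to roughly the number of neurons. The formula also proves that memory has a funnel shape across depth, and it locates the best layer. All of this follows from an exact law for the Jacobian rank of a deep network with vector outputs, which we prove by combining the Ax–Schanuel theorem with the symmetries of the network.

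## I. Introduction

A continual learner that uses replay sees its earlier tasks only through a buffer. To get more out of each exemplar, many methods match the old logits on it [2] or the old hidden features [3]. Two design questions follow: which layers should be matched, and how many exemplars are then needed?

Gong, Zhang, Wen and Liu [1] approach the first question through layer-wise generalization bounds. They define a *funnel layer* as the minimizer of a product of representation drift and downstream sensitivity. In their experiments this layer is interior, it moves deeper as the network grows, and distilling near it works better than distilling at either end. They note that its location is found empirically. An upper bound cannot show that one layer is better than another, and theirs does not say how much memory stabilization saves.

We answer both questions for a basic requirement: the loss measured on the buffer should control how much the function has changed on the old tasks. The sharp buffer size is

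$$
M^\star=\max_{l}\left\{d_{l-1}+1+\left\lceil\frac{\text{parameters strictly between layer } l \text{ and the previous stabilized layer}}{\min(d_{l-1},d_l)}\right\rceil\right\},
$$

where $d_l$ is the width of layer $l$.

The difficulty is to show that the equations supplied by the exemplars are independent. For a scalar output this follows from identifiability of the network, since inputs can be chosen one equation at a time. A hidden layer supplies $d_l$ equations per input, and they cannot be chosen separately. Counting them gives the wrong answer for linear networks, and also for nonlinear networks with a narrow layer. We use functional transcendence to show that any unexpected dependence forces a *rational* linear relation among pre-activations. The symmetries of the network leave four possibilities for these relations in each layer, and all four can be evaluated.

Our contributions are as follows:

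- We give the exact generic rank of the replay constraints for every fully connected architecture and every stabilized set (Theorem IV.1).
- We determine the replay memory up to one exemplar. The guarantee covers all networks of the architecture, however far training moves (Theorem IV.3).
- We prove a funnel law for one stabilized layer and give an optimal placement rule for several (Corollaries IV.4 and IV.5).
- For GELU and softplus, we compute the plasticity left by stabilization and extend the rank law to residual blocks (Section V).

## II. Related Work

### A. Replay and feature stabilization

Exemplar rehearsal [4], logit replay [2] and feature distillation [3], [5] constrain different layers on the buffer. Gradient projection [6] preserves the pre-activations of every layer, which is the elementary case of our formula. Existing theory includes worst-case memory lower bounds [7], recovery guarantees for dependent tasks [8], and the layer-wise upper bounds of [1]. We know of no earlier result giving both necessary and sufficient memory as a function of the stabilized layers.

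### B. Identifiability and memory capacity

Fefferman [9] showed that a generic deep tanh network is determined, up to symmetries, by its entire input–output map. Sontag [10] showed that $2P+1$ generic experiments suffice to distinguish the members of an analytic family with $P$ parameters. That count does not improve when each experiment returns a vector. For ReLU networks, [11] gives finite-sample conditions for local identifiability, to be checked on a given sample.

On the capacity side, [12] obtains a well-conditioned tangent kernel for deep scalar networks with a number of parameters that is optimal up to logarithms. Generic Jacobian ranks are used in [13] for two-layer networks and in [14] for deep networks with vector outputs, giving capacity up to constant factors. We obtain the exact rank for all depths, widths and output dimensions.

### C. Functional transcendence and generic rank

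Our main tool is Ax's theorem [15]. Using it to explain intersections of unexpectedly large dimension is standard in the model theory of exponentiation [16]. Lemma A.5 is a first-order form of the rank-one perturbation arguments for generic matrices in [17].

## III. Problem Setup and Layer-wise Replay Maps

**Notations.** We write $\odot$ for the entrywise product and $\mathbf 1$ for the all-ones vector. A dot denotes a first-order perturbation. A property is *generic* if it holds outside a Lebesgue-null set.

### A. Replay with Stabilized Layers

A network with widths $d_0,\dots,d_L$ and parameters $\theta=(W_l,b_l)_{l\le L}$ computes

$$
a_0(x)=x,\qquad z_l(x)=W_la_{l-1}(x)+b_l,\qquad a_l(x)=\phi(z_l(x)),\qquad f_\theta=z_L .
$$

Layer $l$ has $P_l=d_l(d_{l-1}+1)$ parameters. Put $P_{k:l}=\sum_{j=k}^lP_j$, with empty sums equal to zero, and $P=P_{1:L}$.

Let $\theta$ be the network after the old tasks, and let $x_1,\dots,x_M$ be the buffer, pooled over these tasks. A *stabilized set* is a set $S\subseteq\{1,\dots,L\}$ containing $L$. The replay map $\Phi$ sends parameters to the list $(z_l(x_j))_{l\in S,\,j\le M}$. For an updated network $\theta'$, define the replay loss and the forgetting by

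$$
\mathrm{Rep}(\theta')=\|\Phi(\theta')-\Phi(\theta)\|^2,\qquad
\mathrm{Fgt}(\theta')=\sum_{i<T}\mathbb E_{x\sim\mathcal D_i}\|f_{\theta'}(x)-f_\theta(x)\|^2 ,
$$

where $\mathcal D_i$ is the input law of old task $i$. The choice $S=\{L\}$ is logit replay. We assume nothing about how $\theta'$ is obtained.

### B. Data and Activations

Inputs have the form $x=G(u)$, where $G:\mathbb R^e\to\mathbb R^{d_0}$ is real-analytic and its image lies in no affine hyperplane. In each task, $u$ has a density with bounded support. The data may therefore lie on a low-dimensional manifold, and different tasks may have disjoint supports.

Genericity refers to $(\theta,u_1,\dots,u_M)$. Suppose the training examples are independent and the last training step adds Gaussian noise to all parameters, as SGLD does. Then $\theta$ and the training latents have a joint density. Almost surely, every generic statement then holds for *every* buffer selected from the training data.

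A real-analytic $\phi:\mathbb R\to\mathbb R$ is *free* if it satisfies no nonzero polynomial identity $Q(y,\phi(y),\phi'(y))=0$. GELU and softplus are free (Appendix A). An activation is *admissible* if it is free, or is tanh, the logistic function or SiLU.

## IV. An Exact Layer-wise Law for Replay Memory

### A. Main Result: The Rank Law

For each layer put

$$
p_l=\min(M,d_{l-1}+1),\qquad q_l=M-p_l,\qquad s_l=\min(d_{l-1},d_l).
$$

**Theorem IV.1 (Layer-wise Rank Law).** *Let $\phi$ be admissible, and define*

$$
t_l=\begin{cases}d_lp_l,& l-1\in S\cup\{0\},\\ d_lp_l+\min\{t_{l-1},\,s_lq_l\},&\text{otherwise.}\end{cases}\tag{1}
$$

*Generically, the Jacobian of $\Phi$ at $\theta$ has rank $\sum_{l\in S}t_l$. Near $\theta$, the networks with zero replay loss form an analytic manifold of dimension*

$$
\kappa=P-\sum_{l\in S}t_l .
$$

The parameters of layer $l$ move its buffer pre-activations in $d_lp_l$ directions. Changes arriving from below can contribute at most $s_lq_l$ further directions. The theorem says that there is no other obstruction.

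**Corollary IV.2 (Output-Only Replay).** *Let $S=\{L\}$, and suppose that no hidden layer is narrower than the output. Then the generic rank is $\min\{P,Md_L\}$. In particular, the empirical tangent kernel is generically nonsingular if and only if $P\ge Md_L$.*

Thus a deep network of this shape fits an open set of vector targets as soon as it has one parameter per target value.

### B. The Memory Threshold

Let $\pi(l)$ be the largest element of $S\cup\{0\}$ below $l$, and set

$$
M^\star(S)=\max_{1\le l\le L}\left\{d_{l-1}+1+\left\lceil\frac{P_{\pi(l)+1:\,l-1}}{\min(d_{l-1},d_l)}\right\rceil\right\}.\tag{2}
$$

**Theorem IV.3 (Exact Replay Memory).** *For admissible $\phi$, the following hold generically.*

1. *If $M<M^\star(S)$, then $\kappa\ge1$. Every $\theta'\neq\theta$ on the zero-loss manifold and close enough to $\theta$ satisfies $f_{\theta'}(x)\ne f_\theta(x)$ almost surely under every task.*
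2. *If $M\ge M^\star(S)$, then $\mathrm{Fgt}\le C\cdot\mathrm{Rep}$ near $\theta$, for some $C<\infty$.*
3. *If $M\ge M^\star(S)+1$, then every $\theta'\in\mathbb R^P$ with zero replay loss satisfies $f_{\theta'}\circ G=f_\theta\circ G$. On every bounded set of parameters, $\mathrm{Fgt}\le C\cdot\mathrm{Rep}$ for some $C<\infty$.*

Below the threshold, no choice of exemplars from the training data and no distillation weight can rule out forgetting. Above it, forgetting cannot occur without raising the replay loss. The threshold does not depend on the number of tasks.

### C. The Funnel Layer

**Corollary IV.4 (Funnel Law).** *Let $m(l)=M^\star(\{l,L\})$, where $l=0$ and $l=L$ both mean output-only replay. For every architecture, $m$ is the maximum of a nondecreasing and a nonincreasing function. Its minimizers form an interval, and it is largest at both ends.*

*If $d_0=\dots=d_{L-1}=w$, $d_L=K\le w$ and $L\ge2$, then for $0\le l<L$,*

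$$
m(l)=\left\lceil(w+1)\max\Big\{l,\ 1+(L-1-l)\frac wK\Big\}\right\rceil .
$$

*A best layer is the floor or the ceiling of*

$$
l^\circ=1+(L-2)\frac{w}{w+K}.
$$

The best layer is interior and moves deeper in proportion to depth. These are the two qualitative findings of [1], here proved for the number of exemplars.

Logit replay needs $\lceil P/K\rceil$ exemplars. Stabilizing the last hidden layer already reduces this to $(L-1)(w+1)$, essentially the number of hidden neurons. For $w=512$, $K=100$ and $L=26$, formula (2) gives:

| Stabilized hidden layers | $M^\star$ |
|---|---:|
| none | 66,177 |
| layer 25 (the last) | 12,825 |
| layer 21 (the best) | 11,020 |
| all | 513 |

**Corollary IV.5 (Optimal Placement).** *Let $M>\max_{l<L}d_l$. Start from $S=\{L\}$ and scan $l=2,\dots,L$, adding $l-1$ to $S$ whenever the $l$-th term of (2) exceeds $M$. The result is a smallest set with $M^\star(S)\le M$.*

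## V. Plasticity and Residual Layers

The number $\kappa$ counts the directions in which the network can forget unnoticed. The next result shows that it also counts the new output values that the network can adjust.

**Theorem V.1 (Stability–Plasticity Identity).** *Let $\phi$ be free and $d_1\ge\dots\ge d_L$. Take $n>\max_{l<L}d_l$ further generic inputs. On the zero-loss manifold, the map from $\theta'$ to its outputs on these inputs has rank $\min\{\kappa,nd_L\}$ at $\theta$.*

If $nd_L\le\kappa$, every small enough change of the new outputs can therefore be made at zero replay loss. If $nd_L>\kappa$, the changes available near $\theta$ form a null set.

**Proposition V.2 (Residual Blocks).** *Let $\phi$ be free, $h_0=x\in\mathbb R^w$, and $h_k=h_{k-1}+V_k\phi(W_kh_{k-1}+b_k)$ for $k\le r$, with hidden widths $c_k\ge w$. If $P$ is the total number of parameters, the map $\theta\mapsto(h_r(x_j))_{j\le M}$ has generic rank $\min\{P,Mw\}$.*

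## VI. Limitations

The threshold is exact, but the constant $C$ in Theorem IV.3 is not quantified. It depends on the network and the buffer, and it may be very large near the threshold. Above the threshold, a hard constraint freezes the function on the data manifold. The useful statement there is the inequality, which applies to soft penalties.

Forgetting is measured here by change of outputs, which need not lower accuracy. Our funnel minimizes memory, and we do not claim that it coincides with the minimizer of the Wasserstein criterion in [1]. ReLU activations, shared weights and non-generic networks are not covered.

## VII. Conclusion

For smooth deep networks, the memory needed by layer-wise stabilization is an explicit function of the widths and the stabilized layers. It has a funnel shape across depth, and one well-placed layer brings it down to about the number of neurons. The main remaining problem is to bound the conditioning of the replay map when the buffer is a constant multiple of the threshold.

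## Appendix A. Prerequisite Definitions and Lemmas

Let $Z_l$, $A_l$ and $D_l$ be the matrices with columns $z_l(x_j)$, $a_l(x_j)$ and $\phi'(z_l(x_j))$, and put $X=A_0$. A *unit* $v=(l,i,j)$ is hidden neuron $i$ of layer $l$ evaluated on exemplar $j$. Differentiating in the parameters gives

$$
\dot Z_l=\dot W_lA_{l-1}+\dot b_l\mathbf 1^\top+W_l(D_{l-1}\odot\dot Z_{l-1}),\tag{3}
$$

where the last term is absent for $l=1$. The Jacobian is therefore a polynomial matrix $\mathbf J(X,W,A,D)$. Let $\mathcal R_l$ be the space of all matrices $\dot W_lA_{l-1}+\dot b_l\mathbf 1^\top$.

A nonzero analytic function on a Euclidean space vanishes only on a null set, so an analytic matrix has its maximal rank generically. In particular, $k$ linearly independent analytic functions have an evaluation matrix of rank $\min(k,M)$ at $M$ generic points.

Softplus is free because $e^y$ is transcendental over $\mathbb R(y)$ and $\log(1+e^y)$ has a logarithmic branch point. GELU is free because $e^{-y^2/2}$ is transcendental over $\mathbb R(y)$ and, by Liouville's theorem, its primitive is not elementary.

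**Lemma A.1 (Ax [15, Theorem 3]).** *Let $y_1,\dots,y_k$ be real-analytic functions on a ball, and suppose that no nontrivial rational linear combination of them is constant. Then*

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+\operatorname{rank}(dy_1,\dots,dy_k),
$$

*where the rank is the generic rank of the Jacobian.*

**Lemma A.2 (Jacobian criterion).** *Let $\psi=(\psi_1,\dots,\psi_k)$ be analytic on a ball around $0$. Suppose that $c$ rational functions are regular at $\psi(0)$, have independent differentials there, and are constant along $\psi$. Then $\operatorname{trdeg}_{\mathbb R}\mathbb R(\psi)\le k-c$.*

*Proof.* The transcendence degree is the dimension of the space of $\mathbb R$-derivations of $\mathbb R(\psi)$. A derivation is determined by its $k$ values on $\psi$, and these satisfy $c$ independent linear equations. ∎

Let $\mathbb K$ be the field generated over $\mathbb R$ by the entries of $\theta$ and $X$, viewed as functions of $(\theta,u_1,\dots,u_M)$.

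**Lemma A.3 (Independence across units).** *Let $\phi$ be analytic and nonconstant. Let $F_1,\dots,F_\nu:\mathbb R\to\mathbb R$ be analytic and algebraically independent over $\mathbb R(y)$. Then the functions $F_\alpha(z_v)$, over all $\alpha$ and all units $v$, are algebraically independent over $\mathbb K$. The same holds for the residual networks of Proposition V.2.*

*Proof.* Order the units by layer, breaking ties arbitrarily. Suppose that $v=(l,i,j)$ is the first unit at which independence fails. Then

$$
\sum_\mu c_\mu\,g_\mu(z_v)=0,
$$

where the $g_\mu$ are distinct monomials in the $F_\alpha$. The coefficients $c_\mu$ are polynomials in $\theta$, $X$ and the functions at earlier units, and $c_1\not\equiv0$.

By induction on the layer, $z_v$ is not constant in $u_j$. Choose a base point at which $c_1\ne0$ and $\nabla_{u_j}z_v\ne0$, and let $\bar z$ be the value of $z_v$ there. Move $u_j$ along a short analytic arc, parametrized so that $z_v=\bar z+\xi$. Multiply the incoming weights of neuron $(l,i)$ by $\gamma\in\mathbb R$, and adjust its bias affinely in $\gamma$ so that $z_v=\bar z+\gamma\xi$.

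Each quantity entering $c_\mu$ now depends on $\gamma$ alone or on $\xi$ alone. Hence

$$
c_\mu=\sum_k\alpha_{\mu k}(\gamma)\beta_k(\xi),
$$

a finite sum with each $\alpha_{\mu k}$ analytic on $\mathbb R$. After a change of basis, $\beta_k(\xi)=\xi^{e_k}(1+O(\xi))$ with distinct integers $e_k\ge0$.

Substitute $\xi=\eta/\gamma$ and let $\gamma\to\infty$. Uniformly for $\eta\in[0,1]$,

$$
\gamma^{e_k}\beta_k(\eta/\gamma)\,g_\mu(\bar z+\eta)\longrightarrow\eta^{e_k}g_\mu(\bar z+\eta).
$$

The limits are linearly independent by hypothesis, so the functions on the left are independent for large $\gamma$. Thus every $\alpha_{\mu k}$ vanishes for large $\gamma$, and hence identically. This contradicts $c_1\neq0$ at $(\gamma,\xi)=(1,0)$. ∎

**Lemma A.4 (General position).** *For admissible $\phi$, generically $\dim\mathcal R_l=d_lp_l$. For $\phi=\tanh$ and $l\ge2$, the map*

$$
\beta\in\mathbb R^{d_{l-1}}\longmapsto W_l(D_{l-1}\odot\beta\mathbf 1^\top)\bmod\mathcal R_l
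$$

*generically has rank $\min\{d_{l-1},s_lq_l\}$.*

*Proof.* For $l=1$, the first claim is the hypothesis on $G$. For $l\ge2$, the entries of $A_{l-1}$ are algebraically independent over $\mathbb K$ by Lemma A.3, since $\phi$ is transcendental. This proves the first claim.

The stated rank is an upper bound, because the image of $W_l$ has dimension at most $s_l$ and each row is taken modulo a space of codimension $q_l$. For the lower bound we may assume $q_l\ge1$. Since $D_{l-1}=1-A_{l-1}\odot A_{l-1}$, algebraic independence shows that it suffices to attain the rank for some unconstrained matrices $A_{l-1}$ and $W_l$ with $\dim\mathcal R_l=d_lp_l$.

The functions $1,y_i,y_i^2$ on $\mathbb R^{d_{l-1}}$ are linearly independent. So for generic $A_{l-1}$, any $q_l$ or fewer rows of $D_{l-1}$ are independent modulo $\mathbf 1^\top$ and the rows of $A_{l-1}$. Choose $\min\{d_{l-1},d_lq_l\}$ columns of $W_l$ to be standard basis vectors, using each at most $q_l$ times. The corresponding coordinates of $\beta$ have independent images. ∎

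**Lemma A.5 (Dichotomy).** *Let $\phi$ be free. Consider a homogeneous linear system in $\dot\theta$ whose coefficients are polynomials in $(\theta,X,A,D)$. Fix one hidden layer and one group of inputs, with slopes $D_*$ and pre-activations $Z_*$. Assume that:*

- *$D_*$ enters only one block of equations, through an additive term $B(D_*\odot\dot Z_*)$, where $B$ is a weight matrix of full row rank;*
- *the system is invariant under relabeling the neurons of this layer and the inputs of this group.*

*Then, generically, either every solution has $\dot Z_*=0$, or the block maps the solution space of the remaining equations onto its whole target.*

*Proof.* Work over $\mathbb K(A,D)$. By Lemma A.3 this is a field of rational functions in the entries of $A$ and $D$. Fix an entry $D_v$ of $D_*$, and let $\partial$ be differentiation in that variable.

Let $J$ be the matrix of the system, $\dot\theta$ a kernel vector and $\Gamma$ a left kernel vector. Differentiating $J\dot\theta=0$ gives

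$$
0=\Gamma^\top(\partial J)\dot\theta=(B^\top\Gamma_*)_v\,(\dot Z_*)_v ,
$$

where $\Gamma_*$ is the part of $\Gamma$ in the block. So one of the two factors vanishes on its entire kernel.

If the second factor does so for some $v$, then by symmetry it does so for all $v$. Otherwise $B^\top\Gamma_*=0$, and hence $\Gamma_*=0$, for every $\Gamma$. The rows of the block are then independent modulo the other rows, which is the second alternative. ∎

## Appendix B. Omitted Proofs

### A. Proof of Theorem IV.1

**Step 1: Reduction to one segment.** Cut the network at the layers of $S$. If $\dot Z_\alpha=0$ at one stabilized layer, then by (3) the perturbation at the next stabilized layer depends only on the parameters between them. The kernel of the Jacobian is therefore the direct sum of the kernels of the segments.

A later segment receives the inputs $a_\alpha\circ G$. For generic earlier parameters, their image lies in no hyperplane, by Lemma A.4 applied with enough exemplars. By Fubini's theorem it suffices to treat $S=\{L\}$. In that case (1) unrolls to

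$$
t_L=\min_{1\le k\le L}\Big\{\mathbb 1[k\ge2]\,s_kq_k+\sum_{l\ge k}d_lp_l\Big\}.\tag{4}
$$

Let $t$ be the generic rank of $J=\partial Z_L/\partial\theta$.

**Step 2: Upper bound.** Let $\mathcal T_l$ be the space of all $\dot Z_l$. By (3), $\mathcal T_1=\mathcal R_1$ and

$$
\mathcal T_l=\mathcal R_l+W_l(D_{l-1}\odot\mathcal T_{l-1}).
$$

Modulo $\mathcal R_l$, the second summand has dimension at most $\min\{\dim\mathcal T_{l-1},s_lq_l\}$. Hence $t\le t_L$.

Steps 3–5 prove $t\ge t_L$ for tanh.

**Step 3: Rational relations.** Write $Z=(Z_1,\dots,Z_{L-1})\in\mathbb R^N$. Let $U$ be the set of $\lambda\in\mathbb Q^N$ for which appending the row $\partial_\theta\langle\lambda,Z\rangle$ to $J$ leaves the generic rank equal to $t$. This is a subspace of $\mathbb Q^N$. Its definition involves no base point, so it is invariant under the symmetries of the network.

Negating the incoming weights, bias and outgoing weights of a hidden neuron negates one row of $Z$ and fixes $Z_L$. Thus $U$ is a direct sum of subspaces of $\mathbb Q^M$, one for each neuron. Permuting neurons shows that all neurons of layer $l$ have the same subspace $U_l$. Permuting exemplars shows that

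$$
U_l\in\{0,\ \langle\mathbf 1\rangle,\ \mathbf 1^\perp,\ \mathbb Q^M\}.
$$

Put $U_0=U_L=\mathbb Q^M$. When $M=1$, we use only the labels $0$ and $\mathbb Q^M$.

Choose a base point such that $J$ has rank $t$, every $W_l$ has full rank, Lemma A.4 holds, and the appended matrix has rank $t+1$ for every $\lambda\notin U$. This excludes only countably many null sets.

Fix $X$ at this point. By the constant rank theorem, the fibre of $\theta\mapsto Z_L$ through the base point is locally a connected analytic manifold $\mathcal F$ of dimension $P-t$. For rational $\lambda$, the function $\langle\lambda,Z\rangle$ is constant on $\mathcal F$ exactly when $\lambda\in U$.

**Step 4: Two estimates of a transcendence degree.** Let $\mathbb E$ be the field generated over $\mathbb R$ by the restrictions to $\mathcal F$ of $\theta$ and $A_1,\dots,A_{L-1}$. It contains every $z_v$ and every $e^{2z_v}=(1+a_v)/(1-a_v)$.

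Choose $N-\dim U$ coordinates $y$ of $2Z$ whose coordinate forms are a basis modulo $U$. Lemma A.1 gives

$$
\operatorname{trdeg}\mathbb R(y,e^y)\ge N-\dim U+\operatorname{rank}(dy).
$$

The differential of an element algebraic over a field lies in the span of the differentials of that field. The differentials of $\theta$ span a space of dimension $P-t$. We can therefore adjoin $P-t-\operatorname{rank}(dy)$ coordinates of $\theta$, each transcendental over the preceding field. Hence

$$
\operatorname{trdeg}\mathbb E\ge N-\dim U+P-t.\tag{5}
$$

For the opposite estimate, regard $(\theta,A_1,\dots,A_{L-1})$ as $P+N$ independent variables. Two families of rational functions of these variables are constant along $\mathcal F$:

- the products $\prod_v\big((1+a_v)/(1-a_v)\big)^{\lambda_v}$ for $\lambda\in U\cap\mathbb Z^N$;
- the pairings of each row of $W_lA_{l-1}+b_l\mathbf 1^\top$ with the vectors of $U_l$, for $1\le l\le L$.

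We compute the common kernel of their differentials at the base point. The first family requires $\dot A_l=D_l\odot\zeta_l$, where the rows of $\zeta_l$ lie in $U_l^\perp\subseteq\mathbb R^M$. Set $\zeta_0=0$. The second family requires the rows of

$$
\dot W_lA_{l-1}+\dot b_l\mathbf 1^\top+W_l(D_{l-1}\odot\zeta_{l-1})
$$

to lie in $U_l^\perp$. Let $\rho_l(U_{l-1},U_l)$ be the rank of this condition on $(\dot W_l,\dot b_l,\zeta_{l-1})$. Different layers involve disjoint variables, so Lemma A.2 gives

$$
\operatorname{trdeg}\mathbb E\le P+N-\dim U-\sum_l\rho_l(U_{l-1},U_l).
$$

Comparing with (5),

$$
t\ge\sum_{l=1}^L\rho_l(U_{l-1},U_l).\tag{6}
$$

**Step 5: Evaluating the four cases.** Let $g_l(V)$ be the rank of the map $\zeta\mapsto W_l(D_{l-1}\odot\zeta)\bmod\mathcal R_l$ on matrices with rows in $V^\perp$. The space $\mathcal R_l$ contains all matrices with constant rows. Therefore

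$$
\begin{aligned}
\rho_l(V,0)&=0,&\rho_l(V,\mathbf 1^\perp)&=d_lp_l-d_l+g_l(V),\\
\rho_l(V,\langle\mathbf 1\rangle)&=d_l,&\rho_l(V,\mathbb Q^M)&=d_lp_l+g_l(V).
\end{aligned}
$$

Clearly $g_l(\mathbb Q^M)=0$. For $l\ge2$ we also have

$$
g_l(0)=s_lq_l,\qquad g_l(\langle\mathbf 1\rangle)\ge s_lq_l-d_{l-1},\qquad g_l(\mathbf 1^\perp)=\min\{d_{l-1},s_lq_l\}.
$$

The first holds because $D_{l-1}$ has no zero entry and $W_l$ has rank $s_l$. The second follows by restricting to a subspace of codimension $d_{l-1}$. The third is Lemma A.4.

We now change the labels $U_1,\dots,U_{L-1}$ one at a time, without increasing the sum in (6).

First replace each $U_l=\langle\mathbf 1\rangle$ by $0$. This lowers $\rho_l$ by $d_l$ and raises $\rho_{l+1}$ by at most $d_l$.

Next consider each $U_l=\mathbf 1^\perp$.

- If $U_{l+1}=0$ or $g_{l+1}(\mathbf 1^\perp)=s_{l+1}q_{l+1}$, replace $U_l$ by $0$. Then $\rho_{l+1}$ is unchanged and $\rho_l$ becomes zero.
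- Otherwise $U_{l+1}\in\{\mathbf 1^\perp,\mathbb Q^M\}$ and $g_{l+1}(\mathbf 1^\perp)=d_l$. Replace $U_l$ by $\mathbb Q^M$. Then $\rho_l$ rises by $d_l$ and $\rho_{l+1}$ falls by $d_l$.

Every label is now $0$ or $\mathbb Q^M$. Let $k\ge1$ be the least index with $U_k=\dots=U_L=\mathbb Q^M$. If $k\ge2$, then $U_{k-1}=0$. The terms with $l\ge k$ therefore sum to the $k$-th expression in (4), and so $t\ge t_L$.

**Step 6: Other activations.** The logistic function $\sigma(y)=(1+\tanh(y/2))/2$ reduces to tanh by an invertible linear change of parameters. Hence there are inputs $X$ from the image of $G$, and real arrays $\widetilde W$ and $\Sigma$, for which

$$
\mathbf J\big(X,\widetilde W,\Sigma,\Sigma\odot(1-\Sigma)\big)\tag{7}
$$

has rank $t_L$. In particular, some $t_L\times t_L$ minor of $\mathbf J$ is a nonzero polynomial in $(A,D)$ over $\mathbb K$. For free $\phi$, Lemma A.3 applied to $(\phi,\phi')$ shows that this minor is a nonzero function.

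For SiLU, put $\Sigma_l=\sigma(Z_l)$. Then

$$
A_l=Z_l\odot\Sigma_l,\qquad D_l=\Sigma_l+Z_l\odot\Sigma_l\odot(1-\Sigma_l),
$$

so the Jacobian is polynomial in $(X,\theta,\Sigma)$. By Lemma A.3 applied to $\sigma$, we may treat the entries of $\Sigma$ as independent variables.

Take $X$, $\widetilde W$ and $\Sigma$ as in (7). Set all hidden biases to $1/\epsilon$, and put $W_1=\widetilde W_1$ and $W_l=\epsilon\widetilde W_l$ for $l\ge2$. By induction on the hidden layers, as $\epsilon\to0$,

$$
\epsilon Z_l\to1,\qquad\epsilon A_l\to\Sigma_l,\qquad\epsilon D_l\to\Sigma_l\odot(1-\Sigma_l)
$$

entrywise. Multiply the Jacobian columns belonging to $W_2,\dots,W_L$ by $\epsilon$. By (3), the resulting matrix converges to (7), so it has rank at least $t_L$ for small $\epsilon$.

This proves the rank formula. The manifold statement is the constant rank theorem. ∎

### B. Proof of Corollary IV.2

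The upper bound $\min\{P,Md_L\}$ is the size of the Jacobian. In (4), each expression with $k\ge2$ is at least $d_L(q_k+p_k)=Md_L$. The expression with $k=1$ is at least $Md_L$ if some $p_l=M$, and it equals $P$ otherwise. ∎

### C. Proof of Theorem IV.3

By (1), $t_l\le P_{\pi(l)+1:l}$, and a deficit persists to the end of its segment. So the rank is $P$ exactly when, for every $l$,

$$
M\ge d_{l-1}+1\quad\text{and}\quad P_{\pi(l)+1:l-1}\le s_l(M-d_{l-1}-1).
$$

This is the condition $M\ge M^\star(S)$.

*Part 1.* Here $\kappa\ge1$. Apply Theorem IV.1 to output-only replay on $M^\star(\{L\})$ auxiliary generic inputs. That map is an immersion at a generic $\theta$, and hence is injective near $\theta$. For nearby $\theta'\ne\theta$, the analytic map $f_{\theta'}\circ G-f_\theta\circ G$ is therefore not identically zero. It vanishes only on a null set.

*Part 2.* The Jacobian of $\Phi$ is injective, so $\mathrm{Rep}(\theta')\ge c\|\theta'-\theta\|^2$ near $\theta$. The task supports are bounded, so $\mathrm{Fgt}(\theta')\le C\|\theta'-\theta\|^2$ there.

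*Part 3.* Let $\Phi'$ be the replay map of the first $M-1$ exemplars. Fix these exemplars generically, so that the set $\mathcal C$ on which $\Phi'$ has rank below $P$ is null. By the area formula, $\Phi'(\mathcal C)$ has zero $P$-dimensional Hausdorff measure. Outside $\mathcal C$ the map $\Phi'$ is locally bi-Lipschitz, so $\Phi'^{-1}(\Phi'(\mathcal C))$ is Lebesgue-null.

Take $\theta$ outside this set. Then $\Phi'$ is an immersion at *every* point of its fibre through $\theta$. The fibre is therefore closed, discrete and countable. For each member $\theta'$ with $f_{\theta'}\circ G\ne f_\theta\circ G$, the two outputs agree only for a null set of $u_M$. A generic last exemplar excludes all such members.

Consequently, each zero of $\mathrm{Rep}$ computes the old function and is a point where $\Phi$ is an immersion. The set of $(\theta,u_1,\dots,u_M)$ for which this fails is a projection of a $\sigma$-compact set. It is therefore measurable, and it is null by Fubini's theorem.

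A closed ball contains finitely many zeros of $\mathrm{Rep}$. Near each of them, the argument of Part 2 applies. On the rest of the ball, $\mathrm{Rep}$ is bounded away from zero and $\mathrm{Fgt}$ is bounded. ∎

### D. Proofs of Corollaries IV.4 and IV.5

For $S=\{l,L\}$, split the terms of (2) into those with index $j\le l$ and those with $j>l$. As $l$ increases, the first group gains terms and its existing terms are unchanged. The second group loses terms, and its remaining terms do not increase. Adding a stabilized layer never increases any term. This proves the general claims of Corollary IV.4.

At constant width, the first group has maximum $l(w+1)$. Since $K\le w$, the second is largest at $j=L$, where it equals $w+1+\lceil(L-1-l)w(w+1)/K\rceil$. Before rounding, these two expressions cross at $l^\circ$.

For Corollary IV.5, the $l$-th term is at most $M$ exactly when $S\cup\{0\}$ meets a certain nonempty integer interval with right endpoint $l-1$. The scan meets all these intervals. Those at which it adds a layer are pairwise disjoint and exclude $0$, so every feasible set contains at least as many hidden layers. ∎

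### E. Proof of Theorem V.1

Let $\mathcal N_l$ consist of the kernel vectors of the replay Jacobian whose components in layers above $l$ vanish. Let $\Lambda_l$ send $\dot\theta\in\mathcal N_l$ to $\dot Z_l$ on the $n$ new inputs. We show by induction that each $\Lambda_l$ is generically injective or generically onto. Since $\dim\mathcal N_L=\kappa$, this proves the theorem.

The map $\Lambda_1$ is injective because $n>d_0$. Let $l\ge2$. If $\Lambda_{l-1}$ is onto, then so is $\Lambda_l$ by (3), because $W_l$ has full row rank and the slopes are nonzero.

Suppose instead that $\Lambda_{l-1}$ is injective. Apply Lemma A.5 to the equations defining $\mathcal N_l$ together with the block $\Lambda_l=0$, using layer $l-1$ and the new inputs. Either $\Lambda_l$ is onto, or every vector in its kernel has $\dot Z_{l-1}=0$ on the new inputs. In the latter case, (3) and $n>d_{l-1}$ give $\dot W_l=0$ and $\dot b_l=0$. The vector then lies in $\ker\Lambda_{l-1}=0$. ∎

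### F. Proof of Proposition V.2

Let $H_k$ be the matrix with columns $h_k(x_j)$, and let $t_k$ be the generic rank of its Jacobian, with $t_0=0$. Block $k$ has $P_k=c_k(2w+1)$ parameters, and

$$
\dot H_k=\dot H_{k-1}+\dot V_kA_k+V_k(D_k\odot\dot Z_k),\qquad
\dot Z_k=W_k\dot H_{k-1}+\dot W_kH_{k-1}+\dot b_k\mathbf 1^\top .
$$

It suffices to show that $t_k=\min\{Mw,\,t_{k-1}+P_k\}$. Both quantities are upper bounds.

Suppose first that $M\ge w+1+c_k$. By Lemma A.5, either $t_k=Mw$, or every solution of $\dot H_k=0$ has $\dot Z_k=0$. In the latter case $\dot H_{k-1}=-\dot V_kA_k$, so

$$
\dot W_kH_{k-1}+\dot b_k\mathbf 1^\top-W_k\dot V_kA_k=0 .
$$

The rows of $H_{k-1}$ and $\mathbf 1^\top$ are generically independent, as one sees by setting the earlier $V_i$ to zero. By Lemma A.3, they remain independent when the rows of $A_k$ are added. Since $W_k$ has full column rank, $\dot W_k$, $\dot b_k$ and $\dot V_k$ all vanish, and so does $\dot H_{k-1}$. The new block therefore adds nothing to the kernel, and $t_k=t_{k-1}+P_k$.

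At $M=w+1+c_k$, the assumption $c_k\ge w$ gives $P_k\ge Mw$, so the Jacobian is onto. It remains onto when exemplars are deleted, which proves the recursion for smaller $M$. ∎
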